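# Sharp error thresholds for the iterates of over-relaxed Forward-Backward algorithms, application to FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol and Dossal proved that, on coercive convex problems, their inertial Forward-Backward algorithm with parameters $t_n\asymp n^d$ has weakly convergent iterates when the proximal errors of type 2 satisfy $\sum t_n^2\varepsilon_n<\infty$. We show that this condition is necessary: for any sequence of tolerances violating it, the iterates and their averages can fail to converge weakly on one fixed infinite-dimensional problem. We then consider finite-dimensional coercive problems with growth of order $p\ge2$, exact gradients and a step $\gamma<1/L$. On this class, tolerances $cn^{-\sigma}$ guarantee convergence of the iterates if and only if $\sigma>\min\{1+2d,(1+d)(2-2/p)\}$. For FISTA the threshold is $\min\{3,4-4/p\}$.

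**Key-words.** Convex analysis, inexact proximal operator, FISTA, convergence of iterates, growth condition.

## Introduction

On a real Hilbert space $\mathcal H$, consider the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{0.1}$$

where $f$ is convex with $L$-Lipschitz gradient and $g$ is proper, convex and l.s.c. Throughout the paper $F$ is coercive.

FISTA [4] solves (0.1) by inserting an extrapolation between Forward-Backward (FB) steps. Its rates with inexact proximal maps were established in [13, 15], and Chambolle and Dossal [7] proved the convergence of the exact iterates for suitable parameters. Aujol and Dossal [3] obtained the convergence of inexact iterates for a family of schemes joining FB ($d=0$) to FISTA ($d=1$). Additive perturbations are also treated in [2]. Building on [5, 8], Salzo [11] recently extended the convergence of inexact iterates to the critical parameters, for errors of type 1.

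These results give sufficient conditions. For gradient errors and errors of type 1, the conditions of [3] are easily seen to be necessary, because such errors push the iterates directly along the set of minimizers. Errors of type 2, defined through the $\varepsilon$-subdifferential, behave differently. A direct push only shows that $\sum t_n\varepsilon_n<\infty$ is necessary, whereas [3] assumes $\sum t_n^2\varepsilon_n<\infty$. For FISTA, this leaves the whole range between $\varepsilon_n=n^{-2}$ and $\varepsilon_n=n^{-3}$. We are not aware of an earlier result locating the threshold.

We prove three results on errors of type 2 with exact gradients.

1. The condition $\sum t_n^2\varepsilon_n<\infty$ is necessary, without any regularity assumption on $(\varepsilon_n)$. This holds even for projections onto a bounded convex set in infinite dimension.
2. Suppose that the dimension is finite, $\gamma<1/L$, and $F$ has growth of order $p\in[2,2+2d)$. Then $\varepsilon_n=O(n^{-\sigma})$ with $\sigma>(1+d)(2-2/p)$ gives both the convergence of the iterates and the rates of [3]. For FISTA under quadratic growth, this multiplies the admissible errors by $n$.
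3. This exponent is optimal. For $2<p\le2+2d$, an explicit function on $\mathbb R^5$ has a divergent run at the critical exponent.

Section 1 fixes the notation and Section 2 recalls the approximations of the proximal map. Section 3 states the necessity result, and Section 4 gives the threshold under a growth condition. Section 5 discusses the results and their limits. The main proofs are gathered in Appendix A.

## 1. Notation and definitions

We write $F^*$ for the minimum of $F$ and $S$ for the set of minimizers. As in [3], we take

$$t_n=\Big(\frac{n+a-1}{a}\Big)^d,\qquad \alpha_n=\frac{t_n-1}{t_{n+1}},$$

where either $d=0$, or $d\in(0,1]$ and $a>\max(1,(2d)^{1/d})$. The sequence $(t_n)$ is nondecreasing, $t_1=1$, and

$$t_{n+1}^2-t_n^2\le t_{n+1},\qquad t_{2n}\le2t_n,\qquad 0<1-\alpha_n\le 2/t_{n+1}.\tag{1.1}$$

To a sequence $(x_n)_{n\ge0}$ we associate $y_0=u_0=x_0$ and, for $n\ge1$,

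$$v_n=x_n-x_{n-1},\quad y_n=x_n+\alpha_nv_n,\quad u_n=x_{n-1}+t_nv_n,\quad G_n=y_{n-1}-x_n.$$

We also set

$$w_n=F(x_n)-F^*,\qquad \delta_n=\tfrac12\|v_n\|^2,\qquad z_n=\frac{\sum_{k=1}^nt_kx_k}{\sum_{k=1}^nt_k}.$$

These definitions give $v_{n+1}=\alpha_nv_n-G_{n+1}$ and

$$u_n=u_{n-1}-t_nG_n,\quad x_n=\Big(1-\frac1{t_n}\Big)x_{n-1}+\frac{u_n}{t_n},\quad y_n=\Big(1-\frac1{t_{n+1}}\Big)x_n+\frac{u_n}{t_{n+1}}.\tag{1.2}$$

**Lemma 1.1.** *Let $T$ be a bounded linear map. If $(Tu_n)$ converges, then $(Tx_n)$ has the same limit. If $T$ is real valued, then*
$$\liminf Tu_n\le\liminf Tx_n\le\limsup Tx_n\le\limsup Tu_n.$$

*Proof.* By (1.2), $x_n$ is a convex combination of $u_1,\dots,u_n$. The weight of each fixed $u_k$ tends to $0$ because $\sum1/t_n=\infty$. □

## 2. Approximate proximal steps

We use the two notions of [12, 15], numbered as in [3].

**Definition 2.1.** A point $x\in\operatorname{dom}g$ approximates $\operatorname{Prox}_{\gamma g}(y)$ with precision $\varepsilon$

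- in the sense of *type 1* if it minimizes $g+\frac1{2\gamma}\|\cdot-y\|^2$ up to $\varepsilon$;
- in the sense of *type 2* if $(y-x)/\gamma\in\partial_\varepsilon g(x)$.

Recall that $\zeta\in\partial_\varepsilon g(x)$ means $g(x)+g^*(\zeta)-\langle\zeta,x\rangle\le\varepsilon$.

Fix $0<\gamma\le1/L$. A *run* is a sequence in which each $x_n$, $n\ge1$, approximates

$$\operatorname{Prox}_{\gamma g}\big(y_{n-1}-\gamma(\nabla f(y_{n-1})+e_n)\big)$$

with precision $\varepsilon_n$. A *type 2 run* is a run with approximations of type 2 and $e_n=0$.

**Theorem 2.2** (Aujol and Dossal [3, Theorem 4.1]). *Assume that $\sum t_n\|e_n\|<\infty$. Assume also that $\sum t_n\sqrt{\varepsilon_n}<\infty$ for type 1, or that $\sum t_n^2\varepsilon_n<\infty$ for type 2. Then every run converges weakly to a minimizer.*

In the HAL version of [3], the labels of the two types are interchanged in this statement. We pair them as in Theorem 3.5 of that paper.

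Multiplying $f,g,e_n,\varepsilon_n$ by $\gamma$ reduces everything to $\gamma=1$ and $L\le1$. We use this normalization in all lemmas and proofs. The next inequality is standard, see [3, Lemma A.1].

**Lemma 2.3.** *For a type 2 run, any $n\ge1$ and any $x\in\mathcal H$,*
$$F(x_n)\le F(x)+\langle G_n,x_n-x\rangle+\tfrac L2\|G_n\|^2+\varepsilon_n.\tag{2.1}$$

*Proof.* Convexity and smoothness give $f(x_n)\le f(x)+\langle\nabla f(y_{n-1}),x_n-x\rangle+\frac L2\|G_n\|^2$. Add the inequality expressing $G_n-\nabla f(y_{n-1})\in\partial_{\varepsilon_n}g(x_n)$. □

The following lemma records what a direct push along $S$ achieves.

**Lemma 2.4.** *On $\mathbb R$, let $f=0$ and let $g$ be the indicator function of $[-1,1]$. Let $\eta_n\ge0$ with $\sum t_n\eta_n=\infty$. There is a sequence $(x_n)$, such that $(x_n)$ and $(z_n)$ diverge, which is simultaneously*

1. *a run with exact proximal maps and $|e_n|\le\eta_n$;*
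2. *a run with $e_n=0$ and type 1 precision $\eta_n^2/2$;*
3. *a type 2 run with precision $2\eta_n$.*

*Proof.* Start from $0$ and prescribe $u_n\in[-1,1]$ with $|u_n-u_{n-1}|\le t_n\eta_n$. By (1.2), $x_n,y_n\in[-1,1]$ and $|G_n|\le\eta_n$, which gives the three properties. Move $u_n$ to $1$ and hold it there until $x_n$ and $z_n$ exceed $1/2$. Do the same with $-1$, and repeat. □

## 3. Necessity of the summability conditions

In $\mathcal H=\mathbb R\times\ell^2\times\ell^2$, consider the closed bounded convex set

$$\mathcal C=\Big\{(s,\xi^+,\xi^-):\ \xi^\pm\ge0\text{ coordinatewise},\quad \tfrac12\|\xi^+\|^2\le1+s,\quad \tfrac12\|\xi^-\|^2\le1-s\Big\}.$$

**Theorem 3.1.** *Let $f=0$ and let $g$ be the indicator function of $\mathcal C$. For every sequence $\varepsilon_n\ge0$ with $\sum t_n^2\varepsilon_n=\infty$, there is a type 2 run with precision $(\varepsilon_n)$ for which neither $(x_n)$ nor $(z_n)$ converges weakly.*

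*Proof.* See Subsection A.1. □

Theorem 2.2 thus becomes a characterization.

**Corollary 3.2.** *Fix a type of approximation and nonnegative sequences $(\varepsilon_n)$ and $(\eta_n)$. Consider all problems (0.1), and all runs with precision $\varepsilon_n$ and $\|e_n\|\le\eta_n$. The following are equivalent:*

1. *$(x_n)$ always converges weakly;*
2. *$(z_n)$ always converges weakly;*
3. *$\sum t_n\eta_n<\infty$, together with $\sum t_n\sqrt{\varepsilon_n}<\infty$ for type 1, or $\sum t_n^2\varepsilon_n<\infty$ for type 2.*

*Proof.* Theorem 2.2 gives 3 ⇒ 1, and averaging gives 1 ⇒ 2. Lemma 2.4 and Theorem 3.1 give 2 ⇒ 3. □

## 4. Convergence of iterates under a growth condition

We say that $F$ has *growth of order $p$* if, on each bounded set, $F(x)-F^*\ge c\operatorname{dist}(x,S)^p$ for some $c>0$.

An indicator function has growth of every order. By Theorem 3.1, growth alone therefore allows no improvement of Theorem 2.2. We also assume that $S$ has a *relative interior point*, that is, an interior point in its closed affine hull. This is automatic in finite dimension.

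**Theorem 4.1.** *Let $\gamma<1/L$ and $2\le p<2+2d$. Assume that $F$ has growth of order $p$ and that $S$ has a relative interior point. Consider a type 2 run with*
$$\varepsilon_n=O(n^{-\sigma}),\qquad \sigma>(1+d)(2-2/p).$$
*Then $(x_n)$ converges strongly to a minimizer, and*
$$\sum n^dw_n<\infty,\qquad w_n=o(n^{-2d}),\qquad F(z_n)-F^*=O(n^{-1-d}).$$

*Proof.* See Subsection A.2. □

For the converse, identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$ and set

$$g_p(s,\xi^+,\xi^-)=\frac{|\xi^+|^p}{p(2+s)^{p-1}}+\frac{|\xi^-|^p}{p(2-s)^{p-1}}\quad\text{if }|s|\le1,$$

with $g_p=+\infty$ otherwise. Each term is a perspective of $|\cdot|^p/p$, so $g_p$ is convex. It is l.s.c. and coercive, it has growth of order $p$, and $S=[-1,1]\times\{0\}\times\{0\}$.

**Theorem 4.2.** *Let $2<p\le2+2d$, $f=0$ and $g=g_p/\gamma$. There is a type 2 run with*
$$\varepsilon_n=O\big(n^{-(1+d)(2-2/p)}\big)\qquad\text{and}\qquad w_n=O(n^{-1-d})$$
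*such that every point of $S$ is a cluster point of both $(x_n)$ and $(z_n)$.*

*Proof.* See Subsection A.3. □

**Corollary 4.3.** *Let $p\ge2$ and $c,\sigma>0$. Consider all finite-dimensional problems (0.1) with growth of order $p$, and all steps $\gamma<1/L$. Every type 2 run with precision $cn^{-\sigma}$ converges if and only if*
$$\sigma>\sigma^*:=\min\big\{1+2d,\ (1+d)(2-2/p)\big\}.$$

*Proof.* Sufficiency follows from Theorem 4.1 if $p<2+2d$, and from Theorem 2.2 otherwise.

For necessity, put $\bar p=\min(p,2+2d)$. Then $\sigma^*=(1+d)(2-2/\bar p)$, and growth of order $\bar p$ implies growth of order $p$. A divergent run with precision $O(n^{-\sigma^*})$ is given by Lemma 2.4 if $\bar p=2$, and by Theorem 4.2 if $\bar p>2$. Replacing $g$ by $\lambda^2g(\cdot/\lambda)$ and $x_n$ by $\lambda x_n$ multiplies the precision by $\lambda^2$. For small $\lambda$ it is at most $cn^{-\sigma}$ whenever $\sigma\le\sigma^*$. □

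## 5. Discussion

Finite-dimensional convex piecewise linear-quadratic functions have growth of order $2$ [10]. This covers coercive problems of the form $\frac12\|Ax-b\|^2+\|Dx\|_1$, whose proximal step is usually computed by an inner loop. For these problems, with $\gamma<1/L$, FISTA keeps convergent iterates and the rate $o(1/n^2)$ under type 2 errors $n^{-\sigma}$ with $\sigma>2$. The results of [3] require $\sigma>3$. At $p=4$ the gain disappears: errors $O(n^{-3})$ can make the iterates diverge although $w_n=O(n^{-2})$.

Growth conditions were used for inertial methods and dynamics in [1, 14], to obtain rates under additive perturbations. Such perturbations cannot benefit from growth in the way type 2 errors do, as Lemma 2.4 shows.

The following heuristic, which is not used in the proofs, explains the exponent. An orbit turning around $S$ at distance $r$ has energy of order $r^p$. At each step it loses $r^{2p-2}$ through the implicit step and $r^p/t_n$ through friction, and a type 2 error can restore $\varepsilon_n$. If the level sets widen along $S$, the orbit feels a longitudinal force of order $r^p$, much larger than $\varepsilon_n$. This force produces an infinite displacement once $r^p\approx n^{-1-d}$. The two losses then give the two terms of $\sigma^*$.

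Three ingredients of Subsection A.2 are known. The extra dissipation available for $\gamma<1/L$ is used, for instance, in [9]. Bounding subgradients by means of a ball of minimizers goes back to Brézis [6], and is applied to inertial dynamics in [2]. The selection of times is a discrete form of Riesz's rising sun lemma. The new step is Lemma A.3, which bounds the energy that errors can transfer to the motion along $S$.

The proof of Theorem 3.1 only uses $t_1=1$, $t_n\ge1$ and $\sum1/t_n=\infty$. It therefore also applies to the critical parameters considered in [11].

Theorem 4.1 does not treat the endpoint $\gamma=1/L$ or simultaneous gradient errors. In finite dimension, we have determined the threshold for power-law tolerances only, and we do not claim that dimension five is minimal.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

Let $x_0=0$ and $\eta_n=\sqrt{\varepsilon_n}$. At step $n$ choose a sign, and let $b_n$ be the $n$-th unit vector of the corresponding copy of $\ell^2$. Define

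$$x_n=(s_n,\xi_n^+,\xi_n^-)=\operatorname{Proj}_{\mathcal C}(y_{n-1}+\eta_nb_n).$$

Write $(\bar s,\bar\xi^+,\bar\xi^-)$ for the point being projected. The two quadratic constraints are strict at the origin, so there are multipliers $\lambda_n^\pm\ge0$ with

$$s_n=\bar s+\lambda_n^+-\lambda_n^-,\qquad \xi_n^\pm=\frac{(\bar\xi^\pm)_+}{1+\lambda_n^\pm},\qquad \lambda_n^\pm\big(1\pm s_n-\tfrac12\|\xi_n^\pm\|^2\big)=0.\tag{A.1}$$

In particular, an $\ell^2$ coordinate remains zero until it is selected as some $b_n$. Hence $\langle x_n,b_n\rangle\le\eta_n$. Every $x\in\mathcal C$ satisfies $\langle x,b_n\rangle\ge0$, so the projection inequality gives

$$\langle G_n,x-x_n\rangle\le\eta_n\langle b_n,x_n-x\rangle\le\varepsilon_n.$$

Thus any choice of signs yields a type 2 run.

**Lemma A.1.** *If the sign is eventually $+$, then $s_n\to1$.*

*Proof.* **Step 1: $\sum t_n\lambda_n^+=\infty$.** Suppose not. Choose $N$ such that all signs from $N$ on are $+$ and $\sum_{n\ge N}t_n\lambda_n^+\le1/2$. Fix $k\ge N$, put $U=t_k\eta_k$, and denote components along $b_k$ by hats. We claim that for $n\ge k$,

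$$0\le\hat x_n\le U,\qquad \hat u_n=U-\sum_{j=k}^nt_j\lambda_j^+\hat x_j\in[U/2,U].$$

For $n=k$ this follows from $(1+\lambda_k^+)\hat x_k=\eta_k$ and $\hat u_k=t_k\hat x_k$. If it holds up to $n$, then $\hat y_n\in[0,U]$ by (1.2). Thus $\hat x_{n+1}=\hat y_n/(1+\lambda^+_{n+1})$ and $\hat G_{n+1}=\lambda^+_{n+1}\hat x_{n+1}$, which proves it for $n+1$.

Lemma 1.1 gives $\liminf\hat x_n\ge t_k\eta_k/2$. By Fatou's lemma,

$$4\ge\liminf\|\xi_n^+\|^2\ge\tfrac14\sum_{k\ge N}t_k^2\varepsilon_k=\infty,$$

a contradiction.

**Step 2: $\|\xi_n^-\|$ is eventually nonincreasing and tends to $0$.** The first component $\tilde s_n$ of $u_n$ satisfies

$$\tilde s_n=\tilde s_{n-1}+t_n(\lambda_n^+-\lambda_n^-).\tag{A.2}$$

Since $s_n\le1$, Lemma 1.1 excludes $\tilde s_n\to+\infty$. Step 1 then forces $\sum t_n\lambda_n^-=\infty$.

Only finitely many coordinates of $\xi^-$ are ever nonzero. Denote one of them by a hat. For large $n$,

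$$\hat x_{n+1}=\frac{\big(\hat x_n+\alpha_n(\hat x_n-\hat x_{n-1})\big)_+}{1+\lambda_{n+1}^-}.$$

So $\hat x_n\le\hat x_{n-1}$ implies $\hat x_{n+1}\le\hat x_n$, and $(\hat x_n)$ is eventually monotone. If its limit were positive, we would have $\hat u_n=\hat u_{n-1}-t_n\lambda_n^-\hat x_n$ for large $n$. Then $\hat u_n\to-\infty$, contradicting Lemma 1.1. Each of these coordinates is therefore eventually nonincreasing with limit $0$.

**Step 3.** There are infinitely many $n$ with $\lambda_n^->0$. For large $n$ of this kind, (A.1) and Step 2 give

$$s_n=1-\tfrac12\|\xi_n^-\|^2\ge1-\tfrac12\|\xi_{n-1}^-\|^2\ge s_{n-1},$$

and hence $\tilde s_n\ge s_n=1-\frac12\|\xi_n^-\|^2$. When $\lambda_n^-=0$, (A.2) gives $\tilde s_n\ge\tilde s_{n-1}$. Therefore $\liminf\tilde s_n\ge1$, and $s_n\to1$ by Lemma 1.1. □

By symmetry, $s_n\to-1$ if the sign is eventually $-$. Use the sign $+$ until the first components of $x_n$ and $z_n$ both exceed $1/2$. Then use the sign $-$ until both are below $-1/2$, and repeat. Each phase ends by Lemma A.1, which proves the theorem. □

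### A.2. Proof of Theorem 4.1

Here $\gamma=1$ and $\kappa:=(1-L)/2>0$. Decreasing $\sigma$ if necessary, assume $\sigma<1+2d$. Put $q=p/(p-1)$ and $\nu=\sigma q/2$. Then

$$2d\le1+d<\nu\le\sigma<1+2d.\tag{A.3}$$

Translate so that $0$ is a relative interior point of $S$. Let $P$ be the orthogonal projector onto the closed span $V$ of $S$, and let $Q=I-P$. For some $r>0$, the set $S$ contains $\{x\in V:\|x\|\le r\}$. Set

$$W_n=w_n+\delta_n,\qquad K_n=\tfrac12\|Pv_n\|^2,\qquad Y_n=W_n-K_n=w_n+\tfrac12\|Qv_n\|^2,$$

$$\chi_n=\|G_n\|^q+\varepsilon_n,\qquad A_n=\sum_{j\le n}t_j\|PG_j\|,\qquad J_n=t_n^2K_n+\sum_{j<n}(2t_j-1)K_j.$$

The main task is to bound $A_n$. The letter $C$ denotes constants independent of the time indices.

**Lemma A.2.** *The run is bounded, and for all $m,n\ge1$,*

$$\sum_{n<j\le2n}\|G_j\|^2\le Cn^{1-\sigma},\qquad \sum_jt_j\chi_j<\infty,\tag{A.4}$$

$$w_n+\|Qx_n\|^p\le C\chi_n,\qquad \langle PG_n,x_m-x_n\rangle\le C(\chi_m+\chi_n),\tag{A.5}$$

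$$A_n\le C(1+J_n).\tag{A.6}$$

*Proof.* Take $x=x_{n-1}$ in (2.1) and use $\alpha_{n-1}v_{n-1}=v_n+G_n$. For $n\ge2$ this gives

$$W_n+\kappa\|G_n\|^2\le w_{n-1}+\alpha_{n-1}^2\delta_{n-1}+\varepsilon_n\le W_{n-1}+\varepsilon_n.\tag{A.7}$$

Since $\sum\varepsilon_n<\infty$, the sequence $(W_n)$ is bounded. By coercivity, so are $(x_n)$ and $(G_n)$.

Next take $x=(1-1/t_n)x_{n-1}$ in (2.1), multiply by $t_n^2$ and sum. Convexity, (1.1) and (1.2) yield the estimate of [3, Lemma A.2]:

$$t_n^2w_n+\tfrac12\|u_n\|^2\le\tfrac12\|x_0\|^2+\sum_{j\le n}t_j^2\varepsilon_j\le Cn^{1+2d-\sigma}.$$

As $t_nv_n=u_n-x_{n-1}$, we obtain $W_n\le Cn^{1-\sigma}$. Summing (A.7) now gives the first part of (A.4). By Jensen's inequality, $\sum_{n<j\le2n}\chi_j\le Cn^{1-\nu}$. The second part follows because $\nu>1+d$.

Let $\Delta_n=\operatorname{dist}(x_n,S)\ge\|Qx_n\|$. Note that $\|G_n\|^2\le C\chi_n$, since $q\le2$. Apply (2.1) at the projection of $x_n$ onto $S$. Growth and Young's inequality give

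$$w_n\le\|G_n\|\Delta_n+C\chi_n\le\tfrac12w_n+C\chi_n.$$

This proves the first part of (A.5), and consequently

$$|\langle QG_n,x_m\rangle|\le\|G_n\|\,\|Qx_m\|\le C(\chi_n+\chi_m).$$

With this bound, (2.1) at $x=x_m$ gives the second part of (A.5). Likewise, (2.1) at the points $x\in V$ with $\|x\|\le r$ gives

$$r\|PG_n\|\le\langle PG_n,x_n\rangle+C\chi_n.\tag{A.8}$$

For $j\ge2$, (1.2) and $u_{j-1}=x_{j-1}+(t_{j-1}-1)v_{j-1}$ yield

$$t_j\langle PG_j,x_j\rangle=\langle Pu_{j-1},x_{j-1}\rangle-\langle Pu_j,x_j\rangle+\langle Pu_{j-1},v_j\rangle,$$

$$\langle Pu_{j-1},v_j\rangle\le\tfrac12\|Px_j\|^2-\tfrac12\|Px_{j-1}\|^2+t_{j-1}K_{j-1}+t_jK_j.$$

Moreover $|\langle Pu_n,x_n\rangle|\le C(1+t_n^2K_n)$ and $\sum_{j\le n}t_jK_j\le J_n$. Summing (A.8) with weights $t_j$ proves (A.6). □

Fix a constant $M$, large in terms of $\kappa$, $\sup n^\sigma\varepsilon_n$ and the constant in (A.4). From now on $C$ may depend on $M$. Call an integer interval $[m,n]$ *calm* if $n\le2m$ and

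$$\sum_{j=m}^k\|G_j\|^2\le M(k-m+1)m^{-\sigma}\qquad\text{for all }k\in[m,n].$$

Put $\ell_m=\lceil m^{(\sigma-\nu)/2}\rceil$. By (A.3), $\ell_m=o(m^d)$.

**Lemma A.3.** *Let $[m,n]$ be calm, with $m$ large, and let $\Gamma=\sum_{m<j\le n}\|PG_j\|$. Then*
$$J_n-J_m\le t_n^2\big(\Gamma^2+Cm^{-\nu}\ln m\big).$$
*If moreover $n\ge m+2\ell_m$, then $Y_m\le Cm^{-\nu}$.*

*Proof.* By Jensen's inequality,

$$\sum_{j=m}^k\chi_j\le C(k-m+1)m^{-\nu}\qquad(m\le k\le n).\tag{A.9}$$

For $2\le l\le j$, let $\beta_{l,j}=\prod_{k=l}^{j-1}\alpha_k\in(0,1]$. Then

$$v_j=\beta_{l,j}v_l-\sum_{l<k\le j}\beta_{k,j}G_k.\tag{A.10}$$

Fix $j\in(m,n]$. For $m<l\le j$ we have $\|P(v_j-\beta_{l,j}v_l)\|\le\Gamma$. Divide by $\beta_{l,j}$ and sum over $l$. With $B_j=\sum_{m<l\le j}\beta_{l,j}^{-1}\ge j-m$, we get

$$\Big\|Pv_j-\frac{P(x_j-x_m)}{B_j}\Big\|\le\Gamma.$$

Together with (A.5), this gives

$$-\langle PG_j,v_j\rangle\le\Gamma\|PG_j\|+C\,\frac{\chi_m+\chi_j}{j-m}.$$

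On the other hand,

$$J_j-J_{j-1}=t_j^2\big(K_j-\tfrac12\|P(v_j+G_j)\|^2\big)\le-t_j^2\langle PG_j,v_j\rangle.$$

By (A.9), each dyadic range of $j-m$ contributes at most $Cm^{-\nu}$ to $\sum_j(\chi_m+\chi_j)/(j-m)$. Summing over $j$ proves the first claim.

For the second claim, (A.9) gives $\chi_m\le Cm^{-\nu}$, and $\chi_{m+k}\le Cm^{-\nu}$ for some $k\in[\ell_m,2\ell_m]$. Since $\ell_m=o(m^d)$, (1.1) gives $\beta_{m,j}\ge1/2$ for $m\le j\le m+k$. Sum (A.10) with $l=m$ over $m<j\le m+k$:

$$\frac k2\|Qv_m\|\le\|Qx_m\|+\|Qx_{m+k}\|+k\sum_{m<j\le m+k}\|G_j\|.$$

By (A.5), calmness and the Cauchy-Schwarz inequality,

$$\|Qv_m\|\le C\big(m^{-\nu/p}/\ell_m+\ell_mm^{-\sigma/2}\big)\le Cm^{-\nu/2},$$

where we used $\nu/p+\sigma/2=\nu$. Finally, $w_m\le C\chi_m\le Cm^{-\nu}$. □

**Lemma A.4.** *The sequence $(A_n)$ is bounded.*

*Proof.* Suppose that $A_n\to\infty$. Define

$$H_n=J_n+t_n^2Y_n-\sum_{j<n}(t_{j+1}^2-t_j^2)w_j.$$

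The last sum is bounded by (1.1), (A.4) and (A.5). Hence (A.6) gives

$$A_n\le C+CH_n,\tag{A.11}$$

and $H_n\to\infty$. Since $K_{n-1}\le\delta_{n-1}$, (A.7) gives

$$H_n-H_{n-1}\le t_n^2\big(W_n-w_{n-1}-\alpha_{n-1}^2\delta_{n-1}\big)\le t_n^2\big(\varepsilon_n-\kappa\|G_n\|^2\big).\tag{A.12}$$

Call $m$ *good* if $H_j\ge H_{m-1}$ for all $j\ge m$. There are arbitrarily large good times. If $m$ is good, summing (A.12) and using $t_{2m}\le2t_m$ shows that $[m,2m]$ is calm.

Choose $\theta\in(d,\nu/2)$ and a large good time $m_0$. Define

$$m_{i+1}=1+\max\big\{j:\ H_j\le H_{m_i}+t_{m_i}^2m_i^{-2\theta}\big\}.$$

These times are good and strictly increasing. Write $m=m_i$, $n=m_{i+1}$ and $\lambda=m^{-\theta}$. As $t_n^2\varepsilon_n\le Cm^{2d-\sigma}=o(t_m^2\lambda^2)$, the definition of $n$ and (A.12) give

$$t_m^2\lambda^2<H_n-H_m\le2t_m^2\lambda^2.\tag{A.13}$$

Since $\theta>d$, the increments with $n>2m$ have a finite sum.

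If $n\le2m$, apply the first claim of Lemma A.3 to $[m,n]$ and the second to $[n,2n]$:

$$t_m^2\lambda^2<H_n-H_m\le J_n-J_m+t_n^2Y_n\le4t_m^2\big(\Gamma^2+Cm^{-\nu}\ln m\big).$$

As $2\theta<\nu$ and $m$ is large, this forces $\Gamma\ge\lambda/3$. By (A.13),

$$H_n-H_m\le6t_m^2\lambda\Gamma\le6t_m\lambda\,(A_n-A_m).$$

The factor $t_m\lambda$ tends to $0$. Summing all increments gives $H_{m_i}=o(A_{m_i})$, which contradicts (A.11). □

*Proof of Theorem 4.1.* By (A.4) and (A.5), $\sum t_nw_n<\infty$ and $Qx_n\to0$. The bound on $F(z_n)$ follows by convexity. By Lemma A.4 and (1.2), $(Pu_n)$ converges, and $(Px_n)$ has the same limit by Lemma 1.1. Hence $(x_n)$ converges strongly, and its limit is a minimizer by lower semicontinuity. Moreover $t_nPv_n=P(u_n-x_{n-1})\to0$, so $K_n=o(n^{-2d})$.

It remains to bound $w_N$ for large $N$. Put

$$N_0=\lceil N/2\rceil,\qquad N_1=N-2\ell_N,\qquad \Phi_k=\sum_{j\le k}\big(MN^{-\sigma}-\|G_j\|^2\big).$$

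Call $m\in(N_0,N]$ *admissible* if $\Phi_k\ge\Phi_{m-1}$ for all $k\in[m,N]$. In that case $[m,N]$ is calm. By (A.4) and the choice of $M$, the minimum of $\Phi$ on $[N_0,N]$ is attained before $3N/4$. The next index is admissible, so there is a largest admissible $m\le N_1$.

Let $k$ minimize $\Phi$ on $[m,N]$. Then $k\ge N_1$, since otherwise $k+1$ would contradict the maximality of $m$. From $\Phi_k\le\Phi_m$ we get

$$\kappa\sum_{m<j\le k}\|G_j\|^2\ge\kappa MN^{-\sigma}(k-m)\ge\sum_{m<j\le k}\varepsilon_j.$$

Thus $W_k\le W_m$ by (A.7). Using (A.7) from $k$ to $N$, and then Lemma A.3,

$$w_N\le W_N\le K_m+Y_m+C\ell_NN^{-\sigma}\le K_m+CN^{-\nu}=o(N^{-2d}).\qquad\square$$

### A.3. Proof of Theorem 4.2

We prescribe the trajectory and compute the precision it requires. Let $q=p/(p-1)$, $\phi=|\cdot|^p/p$ and $\phi^*=|\cdot|^q/q$ on $\mathbb C$. Put $\Psi(X,Y)=\phi(X)+\phi^*(Y)-\langle X,Y\rangle$.

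For $G=(\pi,\zeta^+,\zeta^-)$, let $D=\pi+\phi^*(\zeta^+)-\phi^*(\zeta^-)$. Maximizing first in $\xi^\pm$ and then in $s$ gives

$$g_p^*(G)=2\phi^*(\zeta^+)+2\phi^*(\zeta^-)+|D|.$$

Hence, for $x=(s,\xi^+,\xi^-)$ with $|s|\le1$,

$$g_p(x)+g_p^*(G)-\langle G,x\rangle=\sum_\pm(2\pm s)\,\Psi\Big(\frac{\xi^\pm}{2\pm s},\zeta^\pm\Big)+|D|-sD.\tag{A.14}$$

This quantity is always finite, so finitely many initial iterates can be chosen freely in $\operatorname{dom}g_p$.

**The trajectory.** For large real $\tau$, let $t(\tau)=((\tau+a-1)/a)^d$ and

$$\mu(\tau)=1-\frac{t(\tau)-1}{t(\tau+1)},\qquad s(\tau)=\sin\ln\ln\tau,$$

$$b(\tau)=s(\tau+1)-2s(\tau)+s(\tau-1)+\mu(\tau)\big(s(\tau)-s(\tau-1)\big).$$

We have $\mu^{(j)}=O(\tau^{-d-j})$ and $b^{(j)}=o(\tau^{-1-d-j})$ for all $j\ge0$. For each sign define

$$h^\pm=2\pm s,\qquad E^\pm=\tau^{-1-d}\pm b/2,\qquad \varrho^\pm=(qE^\pm)^{1/p},\qquad \omega^\pm=\sqrt{(\varrho^\pm)^{p-2}/h^\pm}.$$

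Let $\vartheta^\pm$ be a primitive of $\omega^\pm$, and let $\xi^\pm=h^\pm\varrho^\pm e^{\mathrm i\vartheta^\pm}$. Set $x_n=(s(n),\xi^+(n),\xi^-(n))$ for large $n$, and $x_n=0$ before. Then

$$G_{n+1}=-(x_{n+1}-2x_n+x_{n-1})-\mu(n)(x_n-x_{n-1})=:\big(-b(n),\zeta^+,\zeta^-\big).$$

**The transversal force.** Fix a sign and omit it. Unless an argument is shown, functions are evaluated at $n$. We have $\omega^2\asymp n^{-k}$ with $k=(1+d)(1-2/p)\in(0,d]$. Thus $\omega\to0$, and both $\mu$ and $1/n$ are $O(\omega^2)$.

Let $R=h\varrho$ and $\Lambda=\ln R+\mathrm i\vartheta$, so that $\xi=e^\Lambda$. Since $R^{(j)}=O(Rn^{-j})$ and $\omega^{(j)}=O(\omega n^{-j})$,

$$\Lambda'=\mathrm i\omega+R'/R,\qquad \Lambda''=\mathrm i\omega'+O(\omega^4),\qquad \Lambda'''=O(\omega^4),$$

where $R'/R=O(\omega^2)$ and $\omega'=O(\omega^3)$ are real. Taylor's formula gives

$$\frac{\xi(n+1)-2\xi(n)+\xi(n-1)}{\xi(n)}=\Lambda'^2+\Lambda''+O(\omega^4)=-\omega^2+\mathrm i\Big(2\omega\frac{R'}R+\omega'\Big)+O(\omega^4),$$

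$$\mu\,\frac{\xi(n)-\xi(n-1)}{\xi(n)}=\mathrm i\mu\omega+O(\omega^4).$$

As $\omega^2\xi=\varrho^{p-1}e^{\mathrm i\vartheta}$, it follows that

$$\zeta=\varrho^{p-1}e^{\mathrm i\vartheta}\big(1+\mathrm i\psi+O(\omega^2)\big)\quad\text{with }\psi\text{ real and }\psi=O(\omega).\tag{A.15}$$

**The precision.** We evaluate (A.14) at $(x_{n+1},G_{n+1})$. Because $\psi$ is real, (A.15) gives $|\zeta|=\varrho^{p-1}(1+O(\omega^2))$. Hence $\phi^*(\zeta)=E(1+O(\omega^2))$. Since $E^+-E^-=b$, we obtain $D=O(n^{-1-d-k})$.

Next, $\xi(n+1)/h(n+1)=\varrho e^{\mathrm i\vartheta}(1+O(\omega))$. By homogeneity and rotation invariance,

$$\Psi\Big(\frac{\xi(n+1)}{h(n+1)},\zeta\Big)=\varrho^p\,\Psi\big(1+O(\omega),1+O(\omega)\big)=O(\varrho^p\omega^2).$$

The last equality holds because $\Psi$ is nonnegative, smooth near $(1,1)$, and zero at $(1,1)$.

Thus (A.14) is $O(n^{-1-d-k})$, and $1+d+k=(1+d)(2-2/p)$. So $(x_n)$ is a type 2 run with the announced precision. Also,

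$$w_n=\sum_\pm h^\pm(\varrho^\pm)^p/p=O(n^{-1-d}).$$

**The cluster points.** We have $\xi^\pm(n)\to0$, and $s(n)$ clusters at every point of $[-1,1]$. In $z_n$, the indices $j\le n/\ln n$ have total weight $o(1)$. On the other indices, $s(j)-s(n)\to0$ uniformly. Hence $z_n-x_n\to0$, and both sequences cluster at every point of $S$. □

## References

[1] V. Apidopoulos, J-F. Aujol, C. Dossal, and A. Rondepierre. Convergence rates of an inertial gradient descent algorithm under growth and flatness conditions. *Math. Program.*, 187, 2021.

[2] H. Attouch, Z. Chbani, J. Peypouquet, and P. Redont. Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. *Math. Program.*, 168, 2018.

[3] J-F. Aujol and C. Dossal. Stability of over-relaxations for the Forward-Backward algorithm, application to FISTA. *SIAM J. Optim.*, 25(4), 2015. HAL hal-01163432.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1), 2009.

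[5] R. I. Boţ, J. Fadili, and D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint, 2025.

[6] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[7] A. Chambolle and C. Dossal. On the convergence of the iterates of the "Fast Iterative Shrinkage/Thresholding Algorithm". *J. Optim. Theory Appl.*, 166, 2015.

[8] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint, 2025.

[9] B. Li, B. Shi, and Y. Yuan. Proximal subgradient norm minimization of ISTA and FISTA. arXiv:2211.01610, 2022.

[10] W. Li. Error bounds for piecewise convex quadratic programs and applications. *SIAM J. Control Optim.*, 33(5), 1995.

[11] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

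[12] S. Salzo and S. Villa. Inexact and accelerated proximal point algorithms. *J. Convex Anal.*, 19(4), 2012.

[13] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.

[14] O. Sebbouh, C. Dossal, and A. Rondepierre. Convergence rates of damped inertial dynamics under geometric conditions and perturbations. *SIAM J. Optim.*, 30(3), 2020.

[15] S. Villa, S. Salzo, L. Baldassarre, and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.*, 23(3), 2013.
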